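\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tr}{\mathsf{tr}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\Qstat}{\mathsf{Qstat}}

\title{A Short Proof that Quadratic Functions Separate\\
Quantum Examples from Their Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
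\maketitle

\begin{abstract}
Arunachalam, Havl\'{\i}\v{c}ek and Schatzki proved that degree-$2$ Boolean
functions are efficiently learnable from noisy quantum examples, yet need
exponentially many queries in the quantum statistical query ($\QSQ$) model. We
give a short, self-contained proof of their theorem.

\vspace{3mm}
\textbf{A simpler lower bound.} We write the quantum example as a signed sum of
fixed orthogonal vectors. One use of Parseval's identity and one of Bessel's
inequality then bound the variance of every observable by $2^{1-n}$. This single
estimate handles both the learner's queries and its output. It shows that
$\Omega(\tau^2 2^n)$ queries of tolerance $\tau$ are needed to reach any constant
trace distance below $1/2$.

\vspace{3mm}
\textbf{Optimality.} The short argument loses only a constant factor: for
$\tau<1/4$, the class can be learned exactly with $O(\tau^2 2^n+n^2)$ queries.
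\end{abstract}

\section{Introduction}

Quantum learning theory asks what a learner gains when its data arrive as quantum
states. In the model of Bshouty and Jackson~\cite{BJ95}, the data describing an
unknown Boolean function $f$ are copies of the \emph{quantum example}
$2^{-n/2}\sum_x\ket{x,f(x)}$, which the learner may measure as it likes.
Arunachalam, Grilo and Yuen~\cite{AGY20} proposed a more modest model, patterned on
the statistical query ($\SQ$) model of Kearns~\cite{Kea98}. Their \emph{quantum
statistical query} ($\QSQ$) learner sees only approximate expectation values of
observables on one example. This is still enough to learn parities, juntas and DNF
formulas under the uniform distribution.

Arunachalam, Havl\'{\i}\v{c}ek and Schatzki~\cite{AHS23} showed that the two models
are nevertheless exponentially far apart, even if the examples are noisy. Their
theorem is a quantum counterpart of the separation of Blum, Kalai and
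Wasserman~\cite{BKW03}, and its witness is the class
\begin{equation}\label{eq:class}
  \Cc=\{f_A(x)=x^\top Ax \bmod 2\;:\;A\in\F_2^{n\times n}\}.
\end{equation}
The algorithm in this separation is short, but the lower bound takes several pages
of moment calculations. By comparison, the classical $\SQ$ lower bound for parities
is little more than Parseval's identity. This suggests a question.
\begin{quote}
\centering\emph{Is there an equally direct reason why $\Cc$ is hard in the $\QSQ$ model?}
\end{quote}

\subsection{Main results}

We show that there is, and that it gives the optimal bound.

\paragraph{The separation.}
We reprove the main separation of~\cite{AHS23}, which is their Result~2 and consists
of the two theorems in their Section~5.1.

\begin{result}\label{res:sep}
For every constant $\eps<1/2$, learning $\Cc$ to trace distance $\eps$ takes
$\Omega(\tau^2 2^n)$ quantum statistical queries of tolerance $\tau$. This is
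$2^{\Omega(n)}$ when $\tau=1/\mathrm{poly}(n)$. In contrast, under classification
noise of any rate $\eta<1/2$, the class can be learned exactly from
$O(n/(1-2\eta)^2)$ quantum examples in time $O(n^3/(1-2\eta)^2)$.
\end{result}

The proof in~\cite{AHS23} gives $\Omega(\tau^2 2^{n/2})$ queries, although their
overview announces $\Omega(\tau^2 2^n)$. It covers $\eps=0.05$ in the main text and
$\eps<\sqrt7/8$ in an appendix. Our contribution to Result~\ref{res:sep} is the proof
of the lower bound. The algorithm is theirs, and rests on the procedure of
R\"otteler~\cite{Rot09} and Montanaro~\cite{Mon17}. We include it so that the whole
separation is proved here.

\paragraph{A matching algorithm.}
Our second result, which the separation does not need, shows that a more elaborate
argument could improve the lower bound by at most a constant factor.

\begin{result}\label{res:tight}
For constant $\eps<1/2$ and $n2^{-n/2}\le\tau<1/4$, the $\QSQ$ complexity of learning
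$\Cc$ to trace distance $\eps$ with tolerance $\tau$ is $\Theta(\tau^2 2^n)$.
\end{result}

\subsection{Proof overview}

Let $\psi_A$ be the density matrix of the quantum example of $f_A$. As
in~\cite{AHS23}, the plan is to show that $\Tr(M\psi_A)$ has small variance over a
random $A$, so that the oracle can answer each query $M$ with its mean. This
adversary comes from classical $\SQ$ lower bounds~\cite{Kea98,Szo09}.

\paragraph{Earlier proofs.}
With its label written in the Hadamard basis, a quantum example is the sum of a fixed
vector and a phase state. The proof in~\cite{AHS23} accordingly cuts $\psi_A$ and $M$
into four blocks each. The resulting sixteen covariances are reduced to five cases
and estimated from a list of seven moment identities, one of them imported from
Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY22}. The variance bound is then turned
into a query bound through a decision problem, a statistical dimension and a minimax
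theorem. Their Appendix~B shortens this last step, using Yao's principle and the
minimum distance of $\Cc$, but relies on the same variance calculation.

Nietner~\cite{Nie23} develops a general passage from variance bounds to query bounds,
and proves hardness for stabilizer states. Those form a $2$-design, whereas the states
$\psi_A$ are far from even a $1$-design. Nguyen, Kieferov\'a and Abbas~\cite{NKA26}
bound the variance for a random function that is constant on the orbits of a group,
obtaining $O(2^{-n})$ for the trivial group. They too use the block decomposition and
the statistical dimension.

\paragraph{One sum in place of the blocks.}
Every $f_A$ vanishes at $0$, so the fixed half of the example can be merged into the
$x=0$ term of the phase state. The whole example then reads
$\sum_x(-1)^{f_A(x)}\ket{w_x}$ for fixed orthogonal vectors $\ket{w_x}$, of which only
$\ket{w_0}$ is long. Thus $\Tr(M\psi_A)$ is a quadratic form in random signs, and its
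variance is a sum of squares indexed by pairs $x<y$. The larger element of a pair is
never $0$, so each term contains a short vector, and Bessel's inequality bounds all
terms at once.

The two tools used here are well known. Variances of quadratic forms in random signs
are computed this way by Hutchinson~\cite{Hut89} and by Alon, Matias and
Szegedy~\cite{AMS99}. The orthogonality we need (Fact~\ref{fact:orth}) is the standard
fourth-moment property of random quadratic forms, which also underlies the formula
of~\cite{ABDY22}. The merging step is what lets them apply to the example state with
no case analysis.

\paragraph{The hypothesis is an observable.}
A learner outputs a density matrix $\pi$, which is itself an observable of norm at
most $1$. Its expectation on $\psi_A$ has mean at most about $1/2$, while success
requires a value of at least $1-\eps$. So the same variance bound also rules out a
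lucky guess, and we need neither a decision problem nor the distances between
concepts. Charging one extra query for the hypothesis is a familiar device
(see~\cite{Szo09,AHS23,Nie23}); here that query is simply $\pi$.

\subsection{Open questions}
We leave two questions. $(i)$ What is the exact query complexity of $\Cc$ when
$\tau<n2^{-n/2}$? $(ii)$ For constant $d\ge3$ and constant tolerance, do polynomials of
degree $d$ require $2^{\Omega(n^{d-1})}$ queries?

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models and proves the one fact we use about
quadratic forms. Section~\ref{sec:sep} proves Result~\ref{res:sep}, and
Section~\ref{sec:tight} proves Result~\ref{res:tight}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Put $N=2^n$ and order $\F_2^n$ lexicographically, so that $0$ comes first. The symbol
$\E_A$ denotes the average over a uniform $A\in\F_2^{n\times n}$. We write
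\[
  \chi_x=\chi_x(A)=(-1)^{f_A(x)},\qquad
  \ket{\psi_A}=\frac1{\sqrt N}\sum_x\ket{x,f_A(x)},\qquad
  \psi_A=\ketbra{\psi_A}{\psi_A},\qquad \sigma=\E_A[\psi_A],
\]
and $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. The norm $\|\cdot\|$ is the Euclidean norm on
vectors and the operator norm on matrices. The trace distance between states is
$d_{\Tr}(\rho,\pi)=\frac12\|\rho-\pi\|_1=\max_{0\preceq P\preceq I}\Tr(P(\rho-\pi))$.
Choosing $P=\psi_A$ gives
\begin{equation}\label{eq:overlap}
  \Tr(\pi\psi_A)\ge 1-d_{\Tr}(\psi_A,\pi).
\end{equation}

\subsection{A useful fact}

\begin{fact}\label{fact:orth}
With respect to $\E_A$, the functions $\chi_x\chi_y$ with $x<y$ have mean zero and are
orthonormal.
\end{fact}

\begin{proof}
We have $\chi_x\chi_y=(-1)^{\sum_{i,j}A_{ij}S_{ij}}$, where $S=xx^\top+yy^\top$ over
$\F_2$. Distinct characters of $\F_2^{n\times n}$ are orthonormal, so it suffices to
check that $S$ is nonzero and determines $\{x,y\}$. The diagonal of $S$ is $x+y\ne0$.
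For any $i$ with $S_{ii}=1$, the $i$th column $x_ix+y_iy$ is one of $x,y$, and adding
the diagonal to it gives the other.
\end{proof}

\subsection{Learning models}

\paragraph{Quantum statistical queries.}
A $\Qstat(\tau)$ query, for $\tau>0$, is a Hermitian matrix $M$ on $n+1$ qubits with
$\|M\|\le1$. When the target is $f_A$, any number within $\tau$ of $\Tr(M\psi_A)$ is a
valid answer. A $q$-query learner is a randomized, adaptive procedure that makes at
most $q$ queries and outputs the description of a state $\pi$, possibly mixed. It
\emph{learns $\Cc$ to trace distance $\eps$ with probability $p$} if, for every $A$ and
every oracle giving valid answers, $d_{\Tr}(\psi_A,\pi)\le\eps$ holds with probability
at least $p$. By default $p=2/3$. We place no limit on the learner's running time or on
the circuit size of its queries.

\paragraph{Quantum examples with classification noise.}
At noise rate $\eta<1/2$, a quantum $\PAC$ learner receives copies of
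\begin{equation}\label{eq:noisy}
  \frac1{\sqrt N}\sum_x\ket x\Big(\sqrt{1-\eta}\,\ket{f_A(x)}
  +\sqrt\eta\,\ket{1\oplus f_A(x)}\Big)
\end{equation}
and may measure them jointly. It learns \emph{exactly} if it outputs the function $f_A$.

\section{Separating statistical queries from noisy examples}\label{sec:sep}

\subsection{The lower bound}

The lower bound follows from one lemma.

\begin{lemma}\label{lem:var}
We have $\|\sigma\|=\frac12+\frac1{2N}$, and every Hermitian $M$ with $\|M\|\le1$
satisfies
\[
  \E_A\big[\Tr(M(\psi_A-\sigma))^2\big]\le\frac2N.
\]
\end{lemma}

\begin{proof}
Since $\ket{f_A(x)}=(\ket++\chi_x\ket-)/\sqrt2$ and $\chi_0=1$, we can write
$\ket{\psi_A}=\sum_x\chi_x\ket{w_x}$ with
\[
  \ket{w_0}=\frac{\ket{0,-}+\sum_z\ket{z,+}}{\sqrt{2N}},\qquad
  \ket{w_x}=\frac{\ket{x,-}}{\sqrt{2N}}\quad(x\ne0).
\]
These vectors are orthogonal, do not depend on $A$, and satisfy $\sum_x\|w_x\|^2=1$. By
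Fact~\ref{fact:orth}, $\sigma=\sum_x\ketbra{w_x}{w_x}$. Hence
$\|\sigma\|=\|w_0\|^2=\frac12+\frac1{2N}$, and
\[
  \Tr(M(\psi_A-\sigma))=\sum_{x<y}2\,\mathrm{Re}\,\bra{w_y}M\ket{w_x}\cdot\chi_x\chi_y .
\]
By Fact~\ref{fact:orth} again, the mean square of this sum is the sum of its squared
coefficients. In every term $y\ne0$, so the mean square is at most
\[
  4\sum_{x<y}|\bra{w_y}M\ket{w_x}|^2
  =\frac2N\sum_x\sum_{y>x}|\bra{y,-}M\ket{w_x}|^2
  \le\frac2N\sum_x\|Mw_x\|^2\le\frac2N .
\]
The first inequality is Bessel's, for the orthonormal vectors $\ket{y,-}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\gamma=\frac12-\eps-\frac1{2N}$ is positive. If $q$ queries to $\Qstat(\tau)$
suffice to learn $\Cc$ to trace distance $\eps$ with probability $p$, then
\[
  q\ge\tau^2\big(p\,2^{n-1}-\gamma^{-2}\big).
\]
\end{theorem}

\begin{proof}
Run the learner, answering each query $M$ with $\Tr(M\sigma)$. The queries
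$M_1,M_2,\dots$ and the output $\pi$ of this run depend only on the learner's coins.

Now draw $A$ uniformly and independently of the coins. Use the oracle that answers
$\Tr(M\sigma)$ whenever this is valid for $\psi_A$, and answers $\Tr(M\psi_A)$
otherwise. With the same coins, the learner repeats the run above unless
\begin{equation}\label{eq:event1}
  |\Tr(M_i(\psi_A-\sigma))|>\tau\quad\text{for some }i.
\end{equation}
If it repeats that run and succeeds, then by Eq.~\eqref{eq:overlap},
\begin{equation}\label{eq:event2}
  \Tr(\pi(\psi_A-\sigma))\ge1-\eps-\|\sigma\|=\gamma.
\end{equation}
So success implies \eqref{eq:event1} or \eqref{eq:event2}. For fixed coins, $\pi$ and
the at most $q$ queries $M_i$ are fixed Hermitian matrices of norm at most $1$.
Lemma~\ref{lem:var}, Chebyshev's inequality and a union bound therefore give
$p\le\frac2N\big(q\tau^{-2}+\gamma^{-2}\big)$, which is the claim.
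\end{proof}

This proves the first half of Result~\ref{res:sep}. For example, with $\eps=0.05$ as
in~\cite{AHS23}, $p=2/3$ and $n\ge3$, we get $q\ge\tau^2(2^n/3-7)$.

\begin{remark}
The same bound holds if the learner must instead output a Boolean function $h$ with
$\Pr_x[h(x)\ne f_A(x)]\le\eps$. Replace $\pi$ by the projector
$P=\sum_x\ketbra{x,h(x)}{x,h(x)}$, for which $\Tr(P\psi_A)=\Pr_x[h(x)=f_A(x)]$. Since
$f_A(x)$ is a uniform bit for each $x\ne0$, we have
$\Tr(P\sigma)\le\frac12+\frac1{2N}$. Thus success again forces
$\Tr(P(\psi_A-\sigma))\ge\gamma$.
\end{remark}

\subsection{Learning from noisy examples}

We now recall the algorithm of~\cite{AHS23}, which gives the second half of
Result~\ref{res:sep}. With $B=A+A^\top$, we have over $\F_2$
\begin{equation}\label{eq:polar}
  f_A(x)=\sum_{i<j}B_{ij}x_ix_j+\sum_iA_{ii}x_i,\qquad
  f_A(x)+f_A(x+y)=f_A(y)+x^\top By .
\end{equation}

\begin{theorem}[\cite{AHS23}]\label{thm:noisy}
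For $\eta<1/2$, the class $\Cc$ can be learned exactly, with probability
$1-2^{-\Omega(n)}$, from $O(n/(1-2\eta)^2)$ copies of the state~\eqref{eq:noisy} in time
$O(n^3/(1-2\eta)^2)$.
\end{theorem}

\begin{proof}
Let $\ket{\phi_A}=N^{-1/2}\sum_x\chi_x\ket x$. Applying $\bra-$ to the label
of~\eqref{eq:noisy} leaves $\beta\ket{\phi_A}$, where
\[
  \beta=\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt2}
  =\frac{1-2\eta}{\sqrt2\,(\sqrt{1-\eta}+\sqrt\eta)}\ge\frac{1-2\eta}2 .
\]
Measure the labels of $\lceil40n/(1-2\eta)^2\rceil$ examples in the basis $\ket\pm$ and
keep those with outcome $-$. The expected number kept is at least $10n$. By the Chernoff
bound we obtain at least $4n+1$ copies of $\ket{\phi_A}$, except with probability
$2^{-\Omega(n)}$.

Take two copies, apply $\ket{x,z}\mapsto\ket{x,x+z}$, and measure the second register.
The outcome $y$ is uniform. By Eq.~\eqref{eq:polar}, the first register becomes
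$\pm N^{-1/2}\sum_x(-1)^{x^\top By}\ket x$, so a Hadamard transform reveals $By$. Do this
$2n$ times. By a union bound over hyperplanes, the vectors $y$ fail to span $\F_2^n$ with
probability at most $2^n2^{-2n}$. If they span, Gaussian elimination finds $B$.

On one more copy, cancel the known phase $(-1)^{\sum_{i<j}B_{ij}x_ix_j}$ with
controlled-$Z$ gates. A Hadamard transform then reveals the diagonal of $A$, which
together with $B$ determines $f_A$. All the work after the label measurements takes time
$O(n^3)$.
\end{proof}

\section{A matching upper bound on $\QSQ$ learning}\label{sec:tight}

Result~\ref{res:tight} follows from Theorem~\ref{thm:lower} and the next theorem. As in
the single-copy algorithm of~\cite{ABDY22}, we learn one derivative of $f_A$ at a time.
The inner product function has a flat Fourier spectrum, and we use it to test about
$\tau^{-2}$ candidate derivatives with each query.

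\begin{theorem}\label{thm:upper}
For $0<\tau<1/4$, a deterministic learner identifies $f_A$ with at most
$64\tau^22^n+n^2+n$ queries to $\Qstat(\tau)$.
\end{theorem}

\begin{proof}
In stage $i=1,\dots,n$ we learn $c=A_{ii}$ and $a=(B_{ij})_{j>i}\in\F_2^m$, where
$m=n-i$. Write $z=(x_{i+1},\dots,x_n)$ and let $e_i$ be the $i$th unit vector. By
Eq.~\eqref{eq:polar},
\[
  f_A(x)+f_A(x+e_i)=\ell(x)+c+a\cdot z,
\]
where $\ell(x)=\sum_{j<i}B_{ji}x_j$ is known from earlier stages. Given an integer $k$
with $0\le2k\le m$ and a vector $b\in\F_2^m$ whose first $2k$ coordinates vanish, set
\[
  g(z)=b\cdot z+\sum_{j=1}^kz_{2j-1}z_{2j},\qquad
  M=\sum_x(-1)^{\ell(x)+g(z)}\ketbra{x+e_i,-}{x,-}.
\]
The sign does not depend on $x_i$, so $M$ is Hermitian with $\|M\|=1$. Moreover
\[
  \Tr(M\psi_A)=\tfrac12(-1)^c\,\E_z\big[(-1)^{g(z)+a\cdot z}\big].
\]
The average factorizes, and each of the $k$ pairs $(z_{2j-1},z_{2j})$ contributes
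$\pm\frac12$. So $\Tr(M\psi_A)$ equals $\pm2^{-k-1}$ if $a$ and $b$ agree on their last
$m-2k$ coordinates, and equals $0$ otherwise. One query distinguishes these cases
whenever $2^{-k}>4\tau$.

Start with the largest $k$ such that $2k\le m$ and $2^{-k}>4\tau$. Trying every $b$
reveals the last $m-2k$ coordinates of $a$. By maximality, either $m-2k\le1$ or
$2^{-k}\le8\tau$, so this takes $2^{m-2k}\le2+64\tau^22^m$ queries. Then lower $k$ one
step at a time, finding two more coordinates with four queries at each step. This takes
at most $2m$ further queries. At $k=0$ the query with $b=a$ has value $\frac12(-1)^c$, so
the sign of its answer gives $c$. Summing $64\tau^22^m+2m+2$ over $0\le m<n$ completes
the proof.
\end{proof}

\end{document}
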